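# Order-Optimal Training Time for Quantized Federated Edge Learning with Heterogeneous Devices and Shared Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to train a smooth, strongly convex model by quantized federated edge learning (FEEL) when the devices differ in their data, processors, channels and quantizers. Liu et al. bounded the optimality gap of synchronous quantized SGD in this setting. In the same system model, we give an accelerated multirate algorithm whose gap after time $T$ is of order $E_0e^{-T/(C\Lambda)}+V/(\mu T)+W/(\mu T^2)$, with explicit $\Lambda$, $V$ and $W$. Data heterogeneity affects only the exponentially small term, and quantization does not affect $V$. The quantizers enter $\Lambda$ through a maximum over the devices, and they enter $W$ through a sum of $2/3$ powers. When the condition number is at least the number of devices, the resulting training time is optimal up to an absolute constant for zero-respecting algorithms and worst-case unbiased quantizers. We then solve the joint quantization and bandwidth problem in the same sense. One fixed allocation, independent of the target accuracy, is within a constant factor of every bandwidth schedule combined with adaptive quantization.

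## I. Introduction

In FEEL, edge devices keep their data and train a common model by sending gradient information to a server over a shared wireless band. Training time depends on how fast the devices compute, how coarsely they quantize, and how the band is divided. These effects interact. A coarse quantizer shortens an upload but amplifies sampling noise, and a slow processor cannot average that noise away quickly.

Liu et al. [1] studied this interaction for synchronous quantized SGD. Their Theorem 1 concerns $K$ devices with $L$-smooth, $\mu$-strongly convex losses and a quantizer with variance factor $\omega$. It bounds the expected gap after $N$ rounds by

$$
\frac{(1+\omega/K)\kappa}{N+2(1+\omega/K)\kappa-1}\Big(L\|w_0-w_*\|^2+4\kappa F_\delta+\frac{2}{\mu K}\sum_k\delta_k^2\Big). \tag{1}
$$

Here $\kappa=L/\mu$, $\delta_k^2$ is the gradient variance of device $k$, and $F_\delta$ measures data heterogeneity. They fit a curve of this form to trial runs and use it to choose the quantization level and the bandwidths.

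We ask the following question: what is the shortest training time when the algorithm, the quantizers and the bandwidths can all be chosen?

### A. Related work

*1) Number of rounds under quantization:* DIANA [3] quantizes the difference between a gradient and a learned reference, and ADIANA [4] accelerates it. For exact gradients, He, Huang and Yuan [5] showed that $(\omega+(1+\omega/\sqrt K)\sqrt\kappa)\log(1/\epsilon)$ rounds are nearly optimal among linear-spanning methods. For noisy gradients, NEOLITHIC [6] needs $\tilde O((1+\omega)\sqrt\kappa\log(1/\epsilon)+\delta^2/(K\mu\epsilon))$ rounds. Iosub and Levy [7] remove $\omega$ from the leading term for convex losses, using sample-wise smoothness and, for heterogeneous data, occasional unquantized rounds. In these methods every round waits for the slowest device.

*2) Unequal device speeds:* Tyurin and Richtárik [8] developed the minimax theory of computation time. Without communication costs, and with smoothness assumed only for the average loss, the optimal strongly convex time is

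$$\tilde\Theta\big(\tau_{\max}\sqrt\kappa+\tau_{\rm avg}\delta^2/(K\mu\epsilon)\big),$$

where $\tau_k$ are the computation times [9]. Gradient sliding [10] queries two smooth components at different rates. Zhang and Jaillet [11] allow many rates in a primal–dual method, with bounds involving averages of the update periods or of their squares. These results do not treat quantization.

*3) Total training time under quantization:* Shadowheart SGD [12] is time-optimal among centralized methods with unequal computation and communication times. Its complexity contains a term that mixes sampling and compression noise. It addresses nonconvex losses and requires all devices to share one data distribution.

### B. Our contribution

- **Training time analysis:** Theorem 1 replaces (1) by a bound for a new algorithm in the same system model. The coefficient of $1/T$ improves by a factor of order at least $\kappa(K+\omega)$. The resulting time is never worse in order than the bounds of [5] and [6], and it can be smaller than both by a factor $\sqrt K$.
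- **A matching converse:** Theorem 2 shows that every term is necessary when $\kappa\ge K$. It holds for arbitrary device parameters and leaves no logarithmic gap.
- **Joint optimization of quantization and bandwidth:** Theorem 3 gives an explicit order-optimal design that requires no curve fitting.

Several ingredients are borrowed. The reference vectors come from [3], the slowly moving anchor from [4], [14], gradient extrapolation from [13], and repeated quantization of a mini-batch from [12]. A sum of proximal terms with different time scales is used in [11]. The converse builds on the splitting of a chain among machines [15], on progress limited by compression [5], [6], and on randomly hidden coordinates [16].

The main new ingredient is that the server keeps received messages on stacks and releases them at memoryless random times. This makes the noise of all devices a single martingale, although the devices work at different rates.

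### C. Organization and notations

Section II gives the model, Section III the algorithm and the bounds, and Section IV the system design. Section V concludes, and the proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change from line to line.

## II. System model

### A. Federated learning

The goal is to minimize $F=\frac1K\sum_{k=1}^KF_k$ on $\mathbb R^d$, where only device $k$ can sample gradients of $F_k$. Let $w_*$ be the minimizer, $F_*=F(w_*)$, and $F_k^*=\min F_k$. We translate the initial model to $w_0=0$ and put

$$
F_\delta=F_*-\frac1K\sum_kF_k^*,\qquad E_0=F(0)-F_*+F_\delta .
$$

### B. Stochastic quantization

Every vector sent by device $k$ passes through a quantizer satisfying

$$
\mathbb E\,\mathcal Q_k(g)=g,\qquad \mathbb E\|\mathcal Q_k(g)-g\|^2\le\omega_k\|g\|^2 .
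$$

The $q$-level QSGD quantizer used in [1] has $\omega=\min\{d/q^2,\sqrt d/q\}$ [2, Lemma 3.1]. Another standard example is the *erasure quantizer*. It returns $(1+\omega)g$ with probability $1/(1+\omega)$, and zero otherwise.

Each call to a quantizer or to a gradient oracle uses a fresh independent random seed.

### C. Wireless transmission model

Device $k$ receives bandwidth $b_k$, with $\sum_kb_k\le B_0$, and transmits $R_k(b_k)$ bits per second. We assume that $R_k$ is continuous, increasing and concave, with $R_k(0)=0$. The ergodic rate $\mathbb E[b\log_2(1+\mathrm{SNR}_k/b)]$ of [1] has these properties. As in [1], the time for broadcasts and server computations is neglected.

## III. Training time analysis

### A. Computation and communication time

Device $k$ needs $\tau_k>0$ seconds for one stochastic gradient and $\nu_k>0$ seconds for one quantized upload. A message of $S_k$ bits has $\nu_k=S_k/R_k(b_k)$. Define

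$$
T_k=\tau_k+\nu_k,\qquad c_k=(1+\omega_k)\nu_k .
$$

Thus $T_k$ is the latency of the device, and $c_k$ is roughly the time it needs to convey a vector with constant relative error.

**Assumption 1 (Smoothness).** Each $F_k$ is $L$-smooth.

**Assumption 2 (Strong convexity).** Each $F_k$ is $\mu$-strongly convex.

**Assumption 3 (Gradient moments).** At every point, the stochastic gradient of device $k$ is unbiased and has variance at most $\delta_k^2$.

Let $\chi=\sqrt{\kappa/K}$, $\mathbf T=(T_k)_{k\in[K]}$ and $\gamma_k=(\delta_k^2\tau_kc_k)^{1/3}$. Our bounds are expressed through

$$
\Lambda=\chi\|\mathbf T\|+\max_kT_k+(1+\chi)\max_kc_k,\qquad
V=\frac1{K^2}\sum_k\delta_k^2\tau_k,
$$

$$
W=\frac{\chi\|\gamma\|^3}{K^2}=\frac{\chi}{K^2}\Big(\sum_k(\delta_k^2\tau_kc_k)^{2/3}\Big)^{3/2}.
$$

### B. A multirate algorithm

Put $\psi(w)=\frac\mu2\|w\|^2$ and $f_k=(F_k-\psi)/K$. Then $F=\psi+\sum_kf_k$, and each $f_k$ is convex and $\ell$-smooth with $\ell=L/K=\mu\chi^2$.

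*Schedule.* Let $T$ be the time budget, $C_0=2\cdot10^4$ and $H=12C_0\Lambda$. There are $\bar e=\lfloor T/(2H)\rfloor$ epochs, and epoch $e$ lasts

$$H_e=\max\{H,\,2^{e-\bar e}T/4\}.$$

These durations are nondecreasing and sum to at most $T$. Let $m_k$ be the least power of two satisfying

$$
m_k\ge C_0\min\{\Lambda/T_k,\ 1+\chi\|\gamma\|/\gamma_k\}, \tag{2}
$$

where the second entry is $\infty$ if $\gamma_k=0$. The index $k=0$ denotes the server, and $m_0=\max_{k\in[K]}m_k$.

Each epoch is divided into $m_0$ equal *ticks*, for a total of $N=\bar em_0$. For $0\le k\le K$, consecutive groups of $\Delta_k=m_0/m_k$ ticks form the *blocks* of $k$. Tick $n$ lies in block $i_k(n)=\lceil n/\Delta_k\rceil$. A block $i$ in epoch $e$ lasts $D_{k,i}=H_e/m_k$ seconds. By (2), $D_{k,i}\ge6T_k$ for every device.

*Parameters.* For $n\ge0$ let $A_n=8^{n/m_0}$, and for $n\ge1$ let $a_n=A_n-A_{n-1}$. Let $\theta_k=8^{1/m_k}-1$ for $0\le k\le K$. Set $\lambda_0=1/2$ and, for $k\in[K]$,

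$$
\lambda_k=\frac{\theta_k^2}{2\sum_{j=1}^K\theta_j^2},\qquad
\alpha_{k,i}=\frac1{2+16c_k/D_{k,i}},\qquad
p_k=\frac1{48\Delta_k}.
$$

*Stacks.* The server keeps one last-in-first-out stack per device. Packet $i\ge1$ of device $k$ is pushed just before its block $i+2$.

Let $J_{k,n}$ be the index of the top packet at the start of tick $n$, or $0$ if the stack is empty. At that tick the server draws an independent coin $B_{k,n}\sim\mathrm{Bernoulli}(p_k)$. If $B_{k,n}=1$, it pops the top packet, if there is one.

The process $J_{k,n}$ depends only on the coins, so it is defined for all $n\ge1$. Set

$$
\beta_k=\frac{\sum_{n\ge1}a_n\Pr(J_{k,n}=0)}{\sum_{n\ge1}a_n\Pr(J_{k,n}=1)}. \tag{3}
$$

This number depends only on $m_0$ and $m_k$. Appendix B shows that both series converge geometrically and that $\beta_k\le3$.

**Algorithm 1.** All vectors with time index $0$ are zero.

*Device $k$, during block $i+1$, for $1\le i\le N/\Delta_k-2$* (the index $k$ is omitted):

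1. From the broadcast model $w_{i\Delta}$, form
$$
y_i=\frac{2w_{i\Delta}-(1-\alpha_i)\bar y_{i-1}}{1+\alpha_i},\qquad \bar y_i=(1-\alpha_i)\bar y_{i-1}+\alpha_iy_i. \tag{4}
$$
2. Compute three independent estimates, each from $\lfloor D_i/(6\tau)\rfloor$ stochastic gradients: $\tilde g$ and $\tilde g'$ of $\nabla f_k(y_i)$, and $\tilde g''$ of $\nabla f_k(y_{i-1})$. If $i=1$, use $\tilde g''=0$ instead.
3. Let $\bar{\mathcal Q}$ denote the average of $\lfloor D_i/(4\nu)\rfloor$ independent quantized uploads of a vector. Send
$$
u_i=\bar{\mathcal Q}\big((1+\beta)\tilde g-\beta\tilde g''-h_{i-1}\big),\qquad u_i'=\bar{\mathcal Q}(\tilde g'-h_{i-1}).
$$
4. Both sides set $h_i=h_{i-1}+\alpha_iu_i'$. Packet $i$ is the pair $(h_{i-1},u_i)$.

*Server, at tick $n=1,\dots,N$:*

1. For each device, with $J=J_{k,n}$, set $\hat v_{k,n}=h_{k,J-1}+B_{k,n}u_{k,J}/p_k$, or $\hat v_{k,n}=0$ if $J=0$. Put $\hat v_n=\sum_k\hat v_{k,n}$.
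2. Let $z_{k,i}$ be the $a_n$-weighted mean of $x_n$ over block $i$ of $k$. Update
$$
x_n=\arg\min_x\Big\{\langle\hat v_n,x\rangle+\psi(x)+\frac\mu2\sum_{k=0}^K\frac{\lambda_k}{\theta_k}\|x-z_{k,i_k(n)-1}\|^2\Big\}. \tag{5}
$$
3. Broadcast $w_n=(A_{n-1}w_{n-1}+a_nx_n)/A_n$.

The output is $w_N$.

Step (5) has a closed form. The work on packet $i$ takes at most $D_{k,i}\le D_{k,i+1}$ seconds, even without overlapping computation and transmission. Hence the schedule is feasible.

### C. Minimum training time

**Theorem 1.** Under Assumptions 1–3, for every $K\ge1$ and $T>0$, Algorithm 1 stops by time $T$ and satisfies

$$
\mathbb EF(w_N)-F_*\le24E_0\exp\Big(-\frac{T}{12C_0\Lambda}\Big)+C\Big(\frac V{\mu T}+\frac W{\mu T^2}\Big). \tag{6}
$$

In particular, if $E_0\le E$ and $0<\epsilon\le E/2$, an expected gap of $\epsilon$ is reached in time $CT^\star$, where

$$
T^\star=\Lambda\log\frac E\epsilon+\frac V{\mu\epsilon}+\sqrt{\frac W{\mu\epsilon}}. \tag{7}
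$$

*Proof.* The proof is given in Appendix A. ∎

**Remark 1 (Comparison with (1)).** A synchronous round lasts $T_{\max}=\max_kT_k$. The asymptotic coefficient of $1/T$ in (1) is therefore at least $2\kappa(K+\omega)V/\mu$. In (6) it is $CV/\mu$. Moreover, $F_\delta$ and the initial error decay as $1/T$ in (1) and exponentially in (6).

**Remark 2 (Comparison with later bounds).** With $\omega=\max_k\omega_k$,

$$\Lambda\le CT_{\max}\big(\omega+(1+\omega/\sqrt K)\sqrt\kappa\big).$$

Thus for exact gradients (7) is no larger in order than the bound of [5]. Hölder's inequality gives $W\le\chi V(\sum_kc_k^2)^{1/2}$. The last term of (7) is then at most $(1+\omega)\sqrt\kappa\,T_{\max}+V/(\mu\epsilon)$, so the same holds for [6].

For a strict improvement, take $\kappa\ge K$ and exact gradients. Give one device $\tau_1=\nu_1=\omega_1=1$. Give the others $\tau_k=\nu_k=K^{-1/2}$ and $\omega_k\le\sqrt K$. Then $\Lambda=O(\sqrt{\kappa/K})$, while the corresponding factors in [5], [6] and [9] are at least $\sqrt\kappa$. This is consistent with the lower bound of [9], because Assumption 1 constrains every local loss.

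For the converse we use the usual class of *zero-respecting* algorithms [6], [12]:

- The server knows the coordinates that were nonzero in a message it has received.
- A device knows these coordinates and those that were nonzero in its own completed stochastic gradients.
- Query points, quantizer inputs and the server's output are supported on coordinates known to the party that forms them.

Each device runs at most one gradient computation and one upload at a time, and each operation runs to completion. Local steps, adaptive scheduling, and overlap of computation with transmission are allowed. Algorithm 1 belongs to this class.

**Theorem 2.** There are absolute constants $c,C$ with the following property. Let $\kappa\ge K\ge2$, $0<\epsilon\le cE$ and $d\ge C\sqrt\kappa\log(E/\epsilon)$. Let $\tau_k,\nu_k,\omega_k,\delta_k$ be arbitrary, and let the devices use erasure quantizers. For every $0<T\le cT^\star$, there is an instance satisfying Assumptions 1–3 and $E_0\le E$ on which every zero-respecting algorithm has expected gap greater than $\epsilon$ at time $T$.

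*Proof.* The proof is given in Appendix C. ∎

**Remark 3 (Interaction of noise and quantization).** The last term of (7) can dominate. Take $\kappa\ge K$ and identical devices with $\tau_k=\nu_k=1$ and $1+\omega_k=\sqrt K$. Then $\Lambda=\Theta(\sqrt\kappa)$ and $W=\sqrt{\kappa K}\,V$. When $V/(\mu\epsilon)=\sqrt\kappa$, the last term equals $K^{1/4}\sqrt\kappa$. So the optimal time can be much larger than the noiseless time plus the unquantized time.

## IV. Training time minimization

### A. Problem formulation

A *policy* consists of a bandwidth schedule and a zero-respecting algorithm. The schedule $b_k(t)$ is fixed before training and satisfies $\sum_kb_k(t)\le B_0$. For each upload, the algorithm may adaptively choose a length of $S\ge1$ bits and a variance factor $\omega$, subject to

$$
(1+\omega)S\ge d. \tag{8}
$$

Every quantization level in [1] satisfies (8), since $S\ge d$ there. A bound of this order holds for all unbiased quantizers at fixed numerical precision [5, Proposition 1].

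Problem (P) is to find the least time in which some policy guarantees expected gap $\epsilon$. The guarantee must hold for all instances with $E_0\le E$ and all quantizers having the requested variance factors.

### B. Bandwidth allocation optimization

Over allocations with $b_k\ge0$ and $\sum_kb_k\le B_0$, define

$$
U_1=\min_b\max_k\frac d{R_k(b_k)},\qquad
U_2=\min_b\sum_{k:\,\delta_k>0}\Big(\frac{\delta_k^2\tau_kd}{R_k(b_k)}\Big)^{2/3}.
$$

Both problems are convex, since a decreasing convex function of a concave function is convex. Let $b^{(1)}$ and $b^{(2)}$ be their minimizers, and set

$$b^\star=\tfrac12\big(b^{(1)}+b^{(2)}\big).$$

### C. Quantization level optimization

As in [2], a norm is counted as 32 bits and treated as exact. Assume $R_k(b_k^\star)\tau_k\ge37$, so that a device can send at least 37 bits in the time of one gradient computation. Set

$$
n_k=\min\{d,\lfloor R_k(b_k^\star)\tau_k/37\rfloor\},\qquad q_k=\lceil\sqrt{n_k}\,\rceil. \tag{9}
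$$

Device $k$ selects $n_k$ coordinates uniformly, using randomness shared with the server. It scales them by $d/n_k$ and applies $q_k$-level QSGD to them. The two steps multiply the second moment by at most $d/n_k$ and $2$, respectively. We may therefore take $1+\omega_k=2d/n_k$.

By Cauchy–Schwarz, the integer levels sum to at most $q_k\sqrt{n_k}+n_k\le3n_k$. A unary code with signs then uses at most $5n_k+32\le37n_k$ bits. Taking $S_k=37n_k$ satisfies (8) and gives

$$
\nu_k\le\tau_k,\qquad c_k=74\,d/R_k(b_k^\star). \tag{10}
$$

### D. Joint optimality

**Theorem 3.** Let $\kappa,K,\epsilon,d$ be as in Theorem 2, and let $R_k(b_k^\star)\tau_k\ge37$ for all $k$. The optimal value of (P) is within absolute constant factors of

$$
\chi\big(\|\tau\|+U_1\big)\log\frac E\epsilon+\frac V{\mu\epsilon}+\frac{U_2^{3/4}}K\sqrt{\frac\chi{\mu\epsilon}}. \tag{11}
$$

Algorithm 1 attains this order with the fixed allocation $b^\star$ and the quantizers (9).

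*Proof.* The proof is given in Appendix D. ∎

**Remark 4 (Allocation over heterogeneous devices).** Neither $b^\star$ nor (9) depends on $\epsilon$, $L$, $\mu$ or $F_\delta$. For linear rates $R_k(b)=\rho_kb$,

$$
b_k^{(1)}\propto1/\rho_k,\qquad b_k^{(2)}\propto(\delta_k^2\tau_k/\rho_k)^{2/5}.
$$

Half of the band equalizes the rates. The other half favors slow and noisy devices, with exponent $2/5$. This differs from the synchronous rule of [1], which equalizes the latencies $T_k$.

## V. Conclusion

We have bounded the optimality gap of quantized FEEL with arbitrary device parameters. For $\kappa\ge K$ we have also determined the optimal training time, and a design that attains it, up to absolute constants.

The converse concerns zero-respecting algorithms and worst-case quantizers of a given variance. It does not cover arbitrary bit encodings or the range $\kappa<K$, in which Theorem 1 still holds. Our constants are large, the server stores unreleased packets, and the algorithm has not been evaluated experimentally.

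## Appendix A: Proof of Theorem 1

If $\bar e=0$, the output is $w_0$, and (6) holds because $24e^{-2}>1$. Assume $\bar e\ge1$, and put $\eta=20/C_0=10^{-3}$.

By (2), $m_k\ge C_0$, so $\theta_k\le3/m_k$. Also

$$\chi/m_k\le C_0^{-1}\max\{\chi T_k/\Lambda,\ \gamma_k/\|\gamma\|\},$$

with the last entry read as zero if $\gamma_k=0$. Hence $\sum_{k=1}^K\chi^2/m_k^2\le2/C_0^2$. Together with $\theta_k/\alpha_{k,i}\le6/m_k+48c_k/H$, this gives, for $k\in[K]$,

$$
\ell\theta_k^2\le2\eta^2\mu\lambda_k,\qquad(1+\chi)\theta_k\le\eta\,\alpha_{k,i}. \tag{12}
$$

Let $M_k=N/\Delta_k$ and $A_{k,i}=A_{i\Delta_k}=(1+\theta_k)^i$. The weights $a_n$ in block $i$ of $k$ sum to $\theta_kA_{k,i-1}$. Use (4) to define $y_{k,i}$ for all $i\le M_k$. Set $g_{k,0}=\bar g_{k,0}=v_{k,0}=0$ and, for $i\ge1$,

$$
g_{k,i}=\nabla f_k(y_{k,i}),\qquad \bar g_{k,i}=(1-\alpha_{k,i})\bar g_{k,i-1}+\alpha_{k,i}g_{k,i},
$$

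$$
v_{k,i}=g_{k,i}+\beta_k(g_{k,i}-g_{k,i-1}).
$$

Each mini-batch estimate has variance at most $\sigma_{k,i}^2=12\delta_k^2\tau_k/(K^2D_{k,i})$.

Put $\xi_n=x_n-w_*$ for $0\le n\le N$, and $\xi_n=0$ for $n>N$. For every $i\ge1$, let $\zeta_{k,i}$ be the $a_n$-weighted mean of $\xi_n$ over block $i$ of $k$. Let $\zeta_{k,0}=-w_*$. Define

$$
\mathcal G_k=\sum_{i=1}^{M_k}A_{k,i-1}\mathbb E\|g_{k,i}-g_{k,i-1}\|^2,\qquad
\mathcal U_k=\sum_{i=1}^{M_k}\alpha_{k,i}A_{k,i-1}\mathbb E\|g_{k,i}-\bar g_{k,i-1}\|^2,
$$

$$
\mathcal X_k=\frac1{\theta_k}\sum_{n\ge1}a_n\mathbb E\|\xi_n-\zeta_{k,i_k(n)-1}\|^2,\qquad
\phi_{k,0}=f_k(0)-f_k(w_*)+\frac{\|\nabla f_k(0)\|^2}{2\ell}.
$$

All these quantities are finite, because the horizon is finite and the gradients are Lipschitz. The next four lemmas are proved in Appendix B.

**Lemma 1 (Devices).** For $k\in[K]$,

$$
\mathbb E\sum_{n=1}^Na_n\langle g_{k,i_k(n)},\xi_n\rangle\ge A_N\mathbb E[f_k(w_N)-f_k(w_*)]-\phi_{k,0}+\frac{\mathcal G_k}{8\ell}+\frac{\mathcal U_k}{16\ell}.
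$$

**Lemma 2 (Server).**

$$
\mathbb E\sum_{n=1}^Na_n\big[\langle\hat v_n,\xi_n\rangle+\psi(x_n)-\psi(w_*)\big]\le\frac\mu2\|w_*\|^2-\frac\mu2\sum_{k=0}^K\lambda_k\mathcal X_k.
$$

**Lemma 3 (Staleness).** For $k\in[K]$,

$$
\mathbb E\sum_{n=1}^Na_n\langle g_{k,i_k(n)}-v_{k,J_{k,n}},\xi_n\rangle\le\frac{\mathcal G_k}{16\ell}+\frac{\mu\lambda_k}2\mathcal X_k.
$$

**Lemma 4 (Noise).**

$$
\mathbb E\sum_{n=1}^Na_n\Big\langle\sum_{k=1}^Kv_{k,J_{k,n}}-\hat v_n,\xi_n\Big\rangle\le\frac\mu4\mathcal X_0+\sum_{k=1}^K\frac{\mathcal G_k+\mathcal U_k}{16\ell}+\frac{4560}\mu\mathcal S,
$$

where $\mathcal S=\sum_{k=1}^K\sum_{i=1}^{M_k}\theta_k^2A_{k,i-1}\sigma_{k,i}^2/\alpha_{k,i}$.

Convexity gives $A_N\psi(w_N)\le\psi(0)+\sum_na_n\psi(x_n)$. Combine this with the four lemmas. All terms containing $\mathcal G_k$, $\mathcal U_k$ or $\mathcal X_k$ cancel, and we obtain

$$
A_N\mathbb E[F(w_N)-F_*]\le [F(0)-F_*]+\frac\mu2\|w_*\|^2+\sum_k\frac{\|\nabla F_k(0)\|^2}{2LK}+\frac{4560}\mu\mathcal S.
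$$

Each of the first three terms is at most $E_0$. For the second we use strong convexity. For the third we use $\|\nabla F_k(0)\|^2\le2L(F_k(0)-F_k^*)$.

In epoch $e$, device $k$ has $m_k$ blocks, and $A_{k,i-1}\le8^e$. That epoch therefore contributes to $\mathcal S$ at most

$$
216\cdot8^e\sum_k\frac{\delta_k^2\tau_k}{K^2H_e}\Big(1+\frac{8c_km_k}{H_e}\Big).
$$

By (2),

$$
\frac1{K^2}\sum_k\gamma_k^3m_k\le\frac{2C_0}{K^2}\Big(\sum_k\gamma_k^3+\chi\|\gamma\|^3\Big)\le2C_0(\Lambda V+W).
$$

Since $H_e\ge\Lambda$, the contribution is at most $C8^e(V/H_e+W/H_e^2)$. Now use $H_e\ge2^{e-\bar e}T/4$ and $A_N=8^{\bar e}$. Summing two geometric series gives

$$\mathcal S/A_N\le C(V/T+W/T^2).$$

Finally, $3E_0\,8^{-\bar e}\le24E_0e^{-T/H}$. This proves (6), and the time bound follows. ∎

## Appendix B: Proofs of Lemmas 1–4

When one device is considered, we omit its index and write $\bar A_i=A_{k,i}$. We use $1+\theta\le2$ throughout.

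### A. Proof of Lemma 1

For $i\ge1$ let $\phi_i=f(y_i)-f(w_*)$. Define $\bar\phi_0=\phi_0$ and $\bar\phi_i=(1-\alpha_i)\bar\phi_{i-1}+\alpha_i\phi_i$. Smooth convexity gives

$$
\langle g_i,y_i-y_j\rangle\ge f(y_i)-f(y_j)+\frac1{2\ell}\|g_i-\nabla f(y_j)\|^2 .
$$

For $j=0$, use $\|g_i-\nabla f(0)\|^2\ge\frac12\|g_i\|^2-\|\nabla f(0)\|^2$. Then, for all $0\le j<i$,

$$
\langle g_i,y_i-y_j\rangle\ge\phi_i-\phi_j+\frac1{4\ell}\|g_i-g_j\|^2. \tag{13}
$$

The quantities $\bar y_{i-1}$, $\bar\phi_{i-1}$ and $\bar g_{i-1}$ are convex combinations over $j<i$ with the same coefficients. By Jensen's inequality, (13) remains true with them in place of $y_j$, $\phi_j$ and $g_j$. Convexity also gives $\langle g_i,y_i-w_*\rangle\ge\phi_i$.

By (4), $y_i+\bar y_i=2w_{i\Delta}$. Hence

$$
\begin{aligned}
\sum_{n\in\text{block }i}a_nx_n&=\tfrac12\bar A_i(y_i+\bar y_i)-\tfrac12\bar A_{i-1}(y_{i-1}+\bar y_{i-1})\\
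&=\theta\bar A_{i-1}y_i+\tfrac12\bar A_{i-1}(y_i-y_{i-1})+\tfrac12\rho_i(y_i-\bar y_{i-1}),
\end{aligned} \tag{14}
$$

where $\rho_i=\bar A_{i-1}-(1-\alpha_i)\bar A_i$. By (12), $\rho_i\ge\alpha_i\bar A_{i-1}/2$.

The second equality in (14) also holds with $\phi$ in place of $y$. Therefore

$$
\begin{aligned}
\sum_{n\in\text{block }i}a_n\langle g_i,\xi_n\rangle\ge{}&\tfrac12\bar A_i(\phi_i+\bar\phi_i)-\tfrac12\bar A_{i-1}(\phi_{i-1}+\bar\phi_{i-1})\\
&+\frac{\bar A_{i-1}}{8\ell}\|g_i-g_{i-1}\|^2+\frac{\alpha_i\bar A_{i-1}}{16\ell}\|g_i-\bar g_{i-1}\|^2 .
\end{aligned}
$$

Sum over $i$ and take expectations. Convexity gives $\frac12(\phi_M+\bar\phi_M)\ge f(w_N)-f(w_*)$, which completes the proof. ∎

### B. Proof of Lemma 2

Since $\sum_{k=0}^K\lambda_k=1$, the quadratic in (5) has Hessian $\mu\sum_{k=0}^K\lambda_k(1+1/\theta_k)I$. Compare its values at $x_n$ and $w_*$. Writing $\zeta=\zeta_{k,i_k(n)-1}$ in the $k$-th summand, we get

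$$
\langle\hat v_n,\xi_n\rangle+\psi(x_n)-\psi(w_*)=\frac\mu2\sum_{k=0}^K\frac{\lambda_k}{\theta_k}\big[\|\zeta\|^2-(1+\theta_k)\|\xi_n\|^2-\|\xi_n-\zeta\|^2\big].
$$

Fix $k$, multiply the bracket by $a_n/\theta_k$, and sum over block $i$. By Jensen's inequality, the first two terms give at most

$$A_{k,i-1}\|\zeta_{k,i-1}\|^2-A_{k,i}\|\zeta_{k,i}\|^2.$$

These telescope to $\|w_*\|^2-A_N\|\zeta_{k,M_k}\|^2$. The quantity $A_N\mathbb E\|\zeta_{k,M_k}\|^2$ is exactly the contribution of block $M_k+1$ to $\mathcal X_k$. Later blocks contribute zero. ∎

### C. Proof of Lemma 3

*The stack.* Let tick $n$ lie in block $j$, and let $0\le i\le j$. We claim that

$$
\Pr(J_n\le i)\le16^{-(j-i-2)}. \tag{15}
$$

Only the case $l=j-i-2\ge1$ needs proof. If $J_n\le i$, then packets $i+1,\dots,j-2$ have all been popped. This requires $l$ successes among at most $l\Delta$ coins. The probability is at most $\binom{l\Delta}{l}p^l\le(e/48)^l\le16^{-l}$.

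Block weights at most double from one block to the next, so both series in (3) converge. In units of the weight of block 3, the numerator is at most $2+1/14$ by (15). The denominator is at least $47/48$, because packet 1 stays on top throughout block 3 with at least that probability. Thus $\beta\le3$.

For $i\ge1$ and $n>(i-1)\Delta$, define

$$
r_{i,n}=\mathbf 1\{J_n<i\}-\beta\,\mathbf 1\{J_n=i\}.
$$

Packets below packet $i$ do not affect when it or any later packet is popped. So $r_{i,n}$ depends only on this device's coins after packet $i$ is pushed. It has the same law as $r_{1,n-(i-1)\Delta}$. Since the weights $a_n$ are geometric, (3) gives

$$
\sum_{n>(i-1)\Delta}a_n\mathbb Er_{i,n}=0. \tag{16}
$$

By (15), $\|r_{i,n}\|_{L^2}\le48\cdot4^{-(j-i)}$ when $n$ lies in block $j\ge i$.

*The error.* Put $d_i=g_i-g_{i-1}$ and $G_i=\|d_i\|_{L^2}$. For $n$ in block $j\le M$,

$$g_j-v_{J_n}=\sum_{i=1}^jr_{i,n}d_i.$$

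The pair $(d_i,\zeta_{i-1})$ is determined by the end of block $i$, so it is independent of $r_{i,n}$. By (16), and since $\xi_n=0$ for $n>N$, the left side of Lemma 3 equals

$$
\sum_{i=1}^M\ \sum_{n>(i-1)\Delta}a_n\mathbb E\big[r_{i,n}\langle d_i,\xi_n-\zeta_{i-1}\rangle\big]. \tag{17}
$$

Let $X_j^2$ be the weighted mean of $\mathbb E\|\xi_n-\zeta_{j-1}\|^2$ over block $j$. Then $\mathcal X=\sum_j\bar A_{j-1}X_j^2$ and $\|\zeta_j-\zeta_{j-1}\|_{L^2}\le X_j$. By the triangle inequality, the weighted mean of $\|\xi_n-\zeta_{i-1}\|_{L^2}$ over block $j\ge i$ is at most $\sum_{l=i}^jX_l$.

Block $j$ has weight at most $2^{j-i}\theta\bar A_{i-1}$. By independence and Cauchy–Schwarz, (17) is at most

$$
\begin{aligned}
48\theta\sum_i\bar A_{i-1}G_i\sum_{j\ge i}2^{-(j-i)}\sum_{l=i}^jX_l
&\le96\theta\sum_i\sum_{l\ge i}2^{-(l-i)}\big(\bar A_{i-1}^{1/2}G_i\big)\big(\bar A_{l-1}^{1/2}X_l\big)\\
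&\le192\,\theta\sqrt{\mathcal G\mathcal X}\\
&\le\frac{\mathcal G}{16\ell}+4\cdot192^2\ell\theta^2\mathcal X.
\end{aligned}
$$

The second step is Young's convolution inequality. By (12), the last coefficient is at most $8\cdot192^2\eta^2\mu\lambda\le\mu\lambda/2$. ∎

### D. Proof of Lemma 4

*The martingale.* Let $\mathcal F_n$ be generated by:

- the coins of the ticks up to $n$;
- the sampling and quantization seeds of all messages $u'_{k,i}$;
- the seeds of those messages $u_{k,i}$ that were popped by tick $n$.

A message $u_{k,i}$ affects no iterate until it is popped. By induction, $x_n$ is $\mathcal F_n$-measurable, and $y_{k,i}$, $h_{k,i}$, $v_{k,i}$ are $\mathcal F_{i\Delta_k}$-measurable.

The coins alone decide which packets are popped. Hence, given $\mathcal F_{n-1}$, the new coins and the seeds of the top messages are independent and have their original laws. The vectors $\hat v_{k,n}$ are therefore conditionally independent across $k$, with means $v_{k,J_{k,n}}$.

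Put $e_n=\hat v_n-\sum_kv_{k,J_{k,n}}$. The event $\{J_{k,n}=i\}$ depends only on coins drawn after $u_{k,i}$ is formed. Thus

$$
\mathbb E\|e_n\|^2\le\sum_k\frac1{p_k}\sum_{i=1}^{M_k-2}\Pr(J_{k,n}=i)\,\mathbb E\|u_{k,i}\|^2 .
$$

Since $\mathbb E\langle e_n,\xi_{n-1}\rangle=0$,

$$
-\mathbb E\langle e_n,\xi_n\rangle\le\frac\mu{4\theta_0}\mathbb E\|\xi_n-\xi_{n-1}\|^2+\frac{\theta_0}\mu\mathbb E\|e_n\|^2 .
$$

Packet $i$ can be on top only from block $i+2$ onward. So (15) gives $\sum_na_n\Pr(J_{k,n}=i)\le5\theta_kA_{k,i-1}$. Bernoulli's inequality gives $\theta_0/p_k=48\Delta_k\theta_0\le48\theta_k$. The left side of Lemma 4 is therefore at most

$$
\frac\mu4\mathcal X_0+\frac{240}\mu\sum_k\theta_k^2\sum_{i=1}^{M_k-2}A_{k,i-1}\mathbb E\|u_{k,i}\|^2. \tag{18}
$$

*The size of the messages.* Fix a device, and let the sums below run over $1\le i\le M-2$. The operator $\bar{\mathcal Q}$ has variance factor at most $\bar\omega_i=8c_k/D_i$, and $2\alpha_i(1+\bar\omega_i)=1$. Put

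$$Y_i=\mathbb E\|g_i-\bar g_{i-1}\|^2,\qquad Z_i=\mathbb E\|h_i-\bar g_i\|^2.$$

Since $\beta\le3$,

$$
\mathbb E\|u_i\|^2\le\frac1{2\alpha_i}\big(27G_i^2+3Y_i+3Z_{i-1}+25\sigma_i^2\big). \tag{19}
$$

Next,

$$
h_i-\bar g_i=(1-\alpha_i)(h_{i-1}-\bar g_{i-1})+\alpha_i\big[u_i'-(g_i-h_{i-1})\big].
$$

Given everything computed before the work on packet $i$ begins, the bracket has mean zero. Its second moment is at most $2\bar\omega_i(Y_i+Z_{i-1})+(1+\bar\omega_i)\sigma_i^2$. It follows that

$$
Z_i\le(1-\alpha_i)Z_{i-1}+\alpha_i(Y_i+\sigma_i^2),\qquad Z_0=0.
$$

Let $\pi_i=\bar A_{i-1}/\alpha_i^2$. The sequence $\alpha_i$ is nondecreasing, so $\pi_{i+1}\le(1+\theta)\pi_i$. Using $\theta\le\alpha_i/2$, we obtain

$$
\pi_{i+1}Z_i\le(1-\alpha_i/2)\pi_iZ_{i-1}+2\pi_i\alpha_i(Y_i+\sigma_i^2).
$$

Summation gives $\sum_i\pi_i\alpha_iZ_{i-1}\le4\sum_i\pi_i\alpha_i(Y_i+\sigma_i^2)$. With (19), this yields

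$$
\sum_i\bar A_{i-1}\mathbb E\|u_i\|^2\le19\sum_i\frac{\bar A_{i-1}}{\alpha_i}(G_i^2+Y_i+\sigma_i^2).
$$

Insert this into (18). By (12),

$$\frac{4560\,\theta^2}{\mu\alpha_i}\le\frac{4560\,\eta^2\alpha_i}\ell\le\frac{\alpha_i}{16\ell}.$$

Applying this to the terms $G_i^2$ and $Y_i$, and using $\alpha_i\le1$, proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Symbols introduced here are local to this appendix and the next. Call an upload *delivered* if it is not erased. We use only two properties of the links.

- **(L1)** At least $T_k$ seconds pass from the start of a gradient computation to the end of an upload begun after its completion.
- **(L2)** There is a deterministic function $\lambda_k\ge0$ with $\int_0^T\lambda_k\le T/c_k$ such that an upload occupying $[t,t']$ is delivered with conditional probability at most $\int_t^{t'}\lambda_k$.

Under the hypotheses of Theorem 2, (L2) holds with $\lambda_k=1/c_k$.

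### A. The instances

Given a nonzero $a\in\mathbb R_{\ge0}^K$, set $s_k=\lfloor2\sqrt K\,a_k/\|a\|\rfloor$ for the $\lfloor K/2\rfloor$ largest entries of $a$. Set $s_k=0$ for the others.

Before rounding, the selected squares sum to at least $4K/3$. Entries below one account for at most $K/2$ of this sum. Rounding the remaining entries loses at most a factor four. Thus, with $\bar s=\frac1K\sum_ks_k$,

$$
\frac K5\le\|s\|^2\le4K,\qquad s_k\le\frac{5\|s\|a_k}{\|a\|},\qquad\bar s^2\le\frac{\|s\|^2}{2K}\le2. \tag{20}
$$

The bound on $\bar s$ holds because at most half of the entries are nonzero. Put $m=\chi\|s\|$. Since $\chi\ge1$, we have $1\le\max_ks_k\le m\le2\sqrt\kappa$.

Index the coordinates by $(j,\pm)$ with $j\in\mathbb Z_D$, where $D=\lfloor d/2\rfloor$. A spare coordinate, if any, carries only the term $\frac\mu2w^2$. Let $|j|$ be the cyclic distance to zero.

For $\rho>0$, define $u(j)=\rho(1-|j|/m)_+$, and let $u$ also denote the vector with entries $u_{j,\pm}=u(j)$. Set

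$$
F_k(w)=\frac\mu2\|w-u\|^2+\frac{L-\mu}2\sum_j\varphi_k(w_{j,-}-w_{j+s_k,+}).
$$

Here $\varphi_k$ is the Huber function: it equals $x^2/2$ for $|x|\le\vartheta_k=\rho(s_k+\bar s)/m$, and it continues linearly with matching slope.

The pairs $(j,-),(j+s_k,+)$ form a perfect matching $\mathcal M_k$. Hence Assumptions 1 and 2 hold. Since $F_k\ge0$,

$$
E_0\le F(0)\le\mathcal E:=3\mu m\rho^2 .
$$

We will choose $\rho$ by specifying $\mathcal E\le E$.

### B. The minimizer

First replace each $\varphi_k$ by $x^2/2$, and let $\varrho=(\kappa-1)/(\kappa+1)$. The optimality condition at a coordinate $i$ becomes

$$w_i=(1-\varrho)u_i+\frac\varrho K\sum_kw_{\mathcal M_k(i)}.$$

Iterating this equation gives

$$
w_*(j,\mp)=\mathbb E\,u(j\pm S),\qquad S=\sum_{l=1}^G(-1)^{l-1}s_{k_l}. \tag{21}
$$

The indices $k_l$ are independent and uniform on $[K]$. The variable $G$ is independent of them, with $\Pr(G\ge g)=\varrho^g$.

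The complete pairs in $S$ have a symmetric sum. The possible unpaired term is nonnegative. Its mean is at most $\bar s/2$, since $\Pr(G\text{ odd})\le1/2$. As $u$ is $(\rho/m)$-Lipschitz, (21) implies

$$|w_*(j,-)-w_*(j+s_k,+)|\le\vartheta_k.$$

So (21) is also the minimizer with the Huber functions.

Let $\Sigma_P=\{(j,\pm):|j|\le P\}$.

**Lemma 5.** Let $P\ge m$ and $r=\lfloor2P/m\rfloor+3$, and suppose $D\ge20rm$. Every $w$ supported on $\Sigma_P$ satisfies

$$F(w)-F_*\ge\mathcal Ee^{-CP/m}.$$

*Proof.* We have $\mathbb E[S^2\mid G]\le G\|s\|^2/K$ and $\mathbb EG=(\kappa-1)/2$. Hence $\mathbb ES^2\le m^2/2$. Also $\Pr(S\ge0)\ge1/2$. Chebyshev's inequality then gives $\Pr(0\le S\le2m)\ge3/8$.

Let $Y$ be a sum of $\lceil\kappa\rceil$ independent copies of $s_{k_1}-s_{k_2}$. By (20), $m^2\le\mathbb EY^2\le3m^2$. The summands are symmetric and bounded by $m$, so $\mathbb EY^4\le4(\mathbb EY^2)^2$. The Paley–Zygmund and Chebyshev inequalities, with symmetry, give

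$$
\Pr(m/2\le Y\le7m)\ge\frac9{128}-\frac3{98}\ge\frac1{32}.
$$

Since $\kappa\ge2$, we have $\Pr(G\ge2r\lceil\kappa\rceil)\ge3^{-6r}$. Conditional on this event, $S$ is the sum of $r$ independent copies of $Y$ and an independent copy of $S$. Therefore

$$
\Pr(rm/2\le S\le9rm)\ge\varpi:=\tfrac38\,(3^{-6}/32)^r .
$$

On this event, every integer $j$ with $|j+S|<m$ lies in $(-10rm,-P)$. Since $\sum_ju(j)\ge\rho m/4$, the entries $w_*(j,-)$ in that interval sum to at least $\rho m\varpi/4$. There are at most $10rm$ of them, and all lie outside $\Sigma_P$. Strong convexity and Cauchy–Schwarz give

$$
F(w)-F_*\ge\frac\mu2\cdot\frac{\rho^2m\varpi^2}{160r}\ge\mathcal Ee^{-CP/m}.\qquad∎
$$

### C. The speed of progress

*The oracle.* At a query $w$, let $P\ge m$ be least such that $w$ is supported on $\Sigma_P$. With probability $\pi_k$ the query is *successful*, and the entries of $\nabla F_k(w)$ outside $\Sigma_P$ are multiplied by $1/\pi_k$. Otherwise those entries are set to zero. This oracle is unbiased, and $\pi_k=1$ gives exact gradients.

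At most $2s_k$ of the affected entries are nonzero. If $s_k\ge1$, each is at most $L\vartheta_k/2\le3L\rho s_k/(2m)$ in magnitude. Thus, when $s_k\ge1$ and $\delta_k>0$, Assumption 3 holds with

$$
\pi_k=\min\Big\{1,\ \frac{5L^2\rho^2s_k^3}{m^2\delta_k^2}\Big\}. \tag{22}
$$

If $s_k=0$, we take $\pi_k=1$.

*Progress.* Let $P(t)\ge m$ be least such that all messages received by time $t$ are supported on $\Sigma_{P(t)}$. The set $\Sigma_P\cup\mathcal M_k(\Sigma_P)$ is closed under the matching of device $k$, and it contains the support of $u$. By induction, the coordinates known to device $k$ at time $t$ lie in

$$\Sigma_{P(t)}\cup\mathcal M_k(\Sigma_{P(t)})\subseteq\Sigma_{P(t)+s_k}.$$

An unsuccessful query does not increase the radius of the known set beyond the larger of $m$ and its current value. Hence an upload begun at $t''$ has radius at most

$$
\max\{P(t''),\ P(t')+s_k\}. \tag{23}
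$$

Here $t'$ is the start of the device's last successful query completed by $t''$. If there is no such query, the second entry is omitted.

Fix $v>0$. Let $Z_k(t)$ count the pairs consisting of a successful query of device $k$, begun at some time $t'$, and a delivered upload of that device contained in

$$[t'+\tau_k,\ t'+s_k/v]\cap[0,t].$$

Induction over the message arrivals gives

$$
P(t)\le m+vt+\sum_ks_kZ_k(t). \tag{24}
$$

To see this, consider a delivered message arriving at time $t$, and take $t'$ as in (23). If $t-t'\ge s_k/v$, the increment $s_k$ is covered by $v(t-t')$. Otherwise it is covered by a new pair counted in $Z_k$.

The success of a query is independent of its starting time. By (L2), the conditional expected number of deliveries in its window is at most the integral of $\lambda_k$ over that window. Query starts are at least $\tau_k$ apart, so each instant lies in at most $s_k/(v\tau_k)$ windows. Therefore

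$$
\mathbb EZ_k(T)\le\frac{\pi_ks_kT}{v\tau_kc_k}. \tag{25}
$$

Finally, suppose $\mathbb EP(T)\le Qm$ with $Q\ge1$, and $d\ge CQ\sqrt\kappa$. Markov's inequality and Lemma 5 with $P=2Qm$ show that

$$
\text{the expected gap at time }T\text{ is at least }\mathcal Ee^{-CQ}. \tag{26}
$$

### D. The four cases

*1) Latency.* Take $a=\mathbf T$, exact gradients, $\mathcal E=E$ and $v=6\|s\|/\|\mathbf T\|$. By (20), $s_k/v<T_k$, so (L1) gives $Z_k=0$. By (24),

$$P(T)\le m\Big(1+\frac{6T}{\chi\|\mathbf T\|}\Big).$$

*2) Quantization.* Choose $k$ with the largest $c_k$, and let $a$ be the $k$-th unit vector. Take exact gradients and $\mathcal E=E$. By (23), only deliveries from device $k$ increase $P$, each by at most $s_k=m/\chi$. By (L2),

$$\mathbb EP(T)\le m\Big(1+\frac T{\chi c_k}\Big).$$

Since $\chi\ge1$, one of $\chi\|\mathbf T\|$ and $\chi\max_kc_k$ is at least $\Lambda/4$. By (26), one of these two instances has expected gap at least

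$$
Ee^{-C(1+T/\Lambda)},\qquad\text{provided }d\ge C\sqrt\kappa\,(1+T/\Lambda). \tag{27}
$$

*3) Noise with quantization.* Suppose $W>0$. Take $a=\gamma$, the oracle (22), and $v=m/T$. By (20),

$$\sum_{k:\,s_k>0}\frac{s_k^5}{\gamma_k^3}\le\frac{125\|s\|^5}{\|\gamma\|^3}.$$

Use (24) and (25), together with $L=\mu K\chi^2$ and $\|s\|=m/\chi$. This gives

$$
\mathbb EP(T)\le2m+\frac{5T^2L^2\rho^2}{m^3}\sum_{k:\,s_k>0}\frac{s_k^5}{\gamma_k^3}\le m\Big(2+\frac{625\,\mu T^2\mathcal E}{3W}\Big).
$$

Choose $\mathcal E=\min\{E,W/(\mu T^2)\}$, so that $\mathbb EP(T)\le211m$. For $d\ge C\sqrt\kappa$, the expected gap is at least

$$
C^{-1}\min\{E,\ W/(\mu T^2)\}. \tag{28}
$$

*4) Sampling.* Suppose $V>0$. Here we use a different instance:

$$
F_k(w)=\frac\mu2\|w\|^2+\frac{\beta_k}2(w_1-\rho)^2,\qquad\beta_k=\frac{\mu\delta_k^2\tau_k}{2KV}.
$$

Since $\sum_k\beta_k=K\mu/2\le L-\mu$, Assumptions 1 and 2 hold. Also $E_0\le F(0)=\mathcal E:=\mu\rho^2/4$ and $F(0)-F_*=\mathcal E/3$.

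If $\beta_k>0$, put $\pi_k=\min\{1,\beta_k^2\rho^2/\delta_k^2\}$. The oracle multiplies the constant term $-\beta_k\rho$ of the gradient by $1/\pi_k$ with probability $\pi_k$, and by zero otherwise. If $\beta_k=0$, it returns the exact gradient. Assumption 3 holds in both cases.

Until the first success, all vectors of a zero-respecting algorithm vanish. The expected number of successes by time $T$ is at most

$$\sum_{k:\,\beta_k>0}\frac{\pi_kT}{\tau_k}\le\frac{\mu T\mathcal E}V.$$

Choose $\mathcal E=\min\{E,V/(2\mu T)\}$. The output is then zero with probability at least $1/2$, so the expected gap is at least

$$
\tfrac16\min\{E,\ V/(2\mu T)\}. \tag{29}
$$

If $T\le cT^\star$, then $T$ is at most $3c$ times one of the three terms of (7). Apply (27), (29) or (28), respectively. The dimension hypothesis of the theorem suffices in each case. For a small enough absolute constant $c$ and $\epsilon\le cE$, the resulting gap exceeds $\epsilon$. ∎

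## Appendix D: Proof of Theorem 3

*Upper bound.* Concavity and $R_k(0)=0$ give $R_k(b_k^\star)\ge\frac12R_k(b_k^{(i)})$ for $i=1,2$. By (10),

$$
T_k\le2\tau_k,\qquad\max_kc_k\le148\,U_1,\qquad W\le148\,\chi U_2^{3/2}/K^2 .
$$

Since $\chi\ge1$, Theorem 1 gives a training time of order at most (11).

*Lower bound.* Fix a policy and a time $T$, and answer every quantizer request with an erasure quantizer. An upload of $S$ bits occupying $[t,t']$ satisfies $S\le\int_t^{t'}R_k(b_k(x))\,dx$. By (8), it is delivered with probability at most $S/d$.

Let $\bar b$ be the time average of the schedule on $[0,T]$, and put $b'=(\bar b+b^\star)/2$. This allocation is feasible and has positive entries. By concavity,

$$
\int_0^TR_k(b_k(t))\,dt\le TR_k(\bar b_k)\le2TR_k(b_k').
$$

Thus (L2) holds with $\lambda_k(t)=R_k(b_k(t))/d$ and $c_k=d/(2R_k(b_k'))$. Property (L1) holds with $\tau_k$ in place of $T_k$.

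For these parameters, the definitions of $U_1$ and $U_2$ give

$$\max_kc_k\ge U_1/2,\qquad W\ge\chi U_2^{3/2}/(2K^2).$$

Appendix C uses only (L1) and (L2) about the links. It therefore shows that the policy fails whenever $T$ is below a sufficiently small constant multiple of (11). ∎

## References

[1] P. Liu, J. Jiang, G. Zhu, L. Cheng, W. Jiang, W. Luo, Y. Du, and Z. Wang, "Training time minimization for federated edge learning with optimized gradient quantization and bandwidth allocation," arXiv:2112.14387, 2021.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[3] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[4] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

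[5] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

[6] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[7] R. Iosub and K. Y. Levy, "Do compress, feel uncompressed: Aggressive communication compression via double momentum," arXiv:2612.32490, 2026.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[9] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[10] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

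[11] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[12] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," arXiv:2402.04785, 2024.

[13] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM Journal on Optimization*, 2018.

[14] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.
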